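# The Approximation Threshold of Linear Programming with Preprocessing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear programs in which the polyhedron is fixed in advance, the input is the objective function, and both the variables and the objective are non-negative. Kalai, Raz and Regev proved that approximating the value of such a program is P-hard under a reduction that uses polylogarithmic space and produces a program of quasi-polynomial size. They asked what approximation factor can be achieved in small space.

We determine the exponent of this factor. For every constant $0<\varepsilon<1/2$ we construct a fixed family of polytopes on which approximation within a factor of $N^{1/2-\varepsilon}$ is P-complete under *log-space* reductions. Here $N$ counts the variables, constraints and non-zero coefficients of the program. In the other direction, a standard ellipsoid argument gives an $O(\sqrt N)$-approximation in logarithmic space, after a preprocessing phase with polynomially long output. Thus the exponent $1/2$ is optimal, unless every language in P can be decided in space $n^{o(1)}$ with polynomial advice.

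The main tool is a linear hash function whose collision bound continues to hold for locally consistent distributions, on polynomially many views of logarithmic length.

**Keywords:** Linear programming, hardness of approximation, P-completeness, preprocessing, hashing

## 1. INTRODUCTION

Suppose that many objective functions are to be optimized over one polyhedron $H\subseteq\mathbb R^d$. We may spend unlimited resources on $H$ beforehand and store a polynomially long summary of it. We are then given a vector $c$ and asked for

$$\mathrm{val}_H(c)=\max\{c\cdot x : x\in H\}.$$

This is *Linear Programming with preprocessing*. Following Kalai, Raz and Regev [10], we consider the *semi-positive* case, in which $H\subseteq\mathbb R^d_{\ge0}$ and $c\ge0$. A *$\gamma$-approximation* is a number $v$ with $v\le \mathrm{val}_H(c)\le\gamma v$.

Our hard instances have the form $H=\{x\ge0: Ax=b\}$, with all entries of $A$ and $b$ in $\{0,1,-1\}$. The *size* of such a description is the total number of variables, equations and non-zero entries of $A$. Rewriting it with inequalities changes the size by a constant factor.

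### 1.1 Approximating Linear Programs in Small Space

When the constraints are part of the input, Linear Programming is P-complete by the work of Dobkin, Lipton and Reiss [3], and Serna [16] extended this to approximation (see also [4]). Programs in which all the data are non-negative behave differently. They are P-complete to solve exactly [18], but Luby and Nisan [14] showed how to approximate them in polylogarithmic space.

For a fixed polyhedron, Kalai, Raz and Regev [10] proved two results. First, exact optimization is P-complete under log-space reductions. In the semi-positive case, that reduction leaves only a minute gap. Second, they reduce an instance $x^*$ of any language in P to a semi-positive program whose value is either $1$ or at most $2^{-\mathrm{polylog}|x^*|}$. This reduction is built on the no-signaling proofs of Kalai, Raz and Rothblum [11]. It uses polylogarithmic space, and the program has quasi-polynomial size $N$. The gap exceeds every polynomial in $|x^*|$, but no bound of the form $N^{\Omega(1)}$ is given.

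Subsequent work has examined the number of provers and the locality that no-signaling proofs require [2, 7, 8]. To our knowledge, the second result of [10] has remained the strongest published hardness of approximation for the problem.

### 1.2 Our Results

Our main result, Theorem 1, improves both the reduction and the gap. Fix $0<\varepsilon<1/2$. Every language in P has a log-space reduction to a semi-positive program over a fixed polytope of polynomial size $N$, such that the value is $1$ on instances in the language and at most $N^{-1/2+\varepsilon}$ on all others.

Theorem 2 complements this. For every rational polytope in $\mathbb R^d_{\ge 0}$, polynomially many bits of advice suffice for an $O(\sqrt d)$-approximation in logarithmic space. The geometry behind this bound is known. It is the axis-aligned case of John's theorem [9], used in a similar way by Goemans, Harvey, Iwata and Mirrokni [6]. We include the short proof because it shows that the exponent in Theorem 1 is the right one.

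The proof of Theorem 1 does not invoke a PCP or a no-signaling proof system. Our polytope is built from locally consistent distributions, as are the no-signaling polytope of [10] and the relaxations of Sherali and Adams [17]. It differs from the former in that the local checks are hard constraints. In particular, we do not claim a new no-signaling PCP.

### 1.3 Organization of the Paper

Section 2 contains the hardness result. Section 3 contains the matching algorithm and the resulting threshold.

## 2. A HASHING-BASED APPROACH

**THEOREM 1.** *For every constant $0<\varepsilon<1/2$ there is a family of non-empty polytopes $\{H_n\}_{n\ge2}$ with the following properties.*

1. *$H_n$ is contained in a unit cube and has the form $\{x\ge0:Ax=b\}$, with entries in $\{0,1,-1\}$. Its size $N_n$ satisfies $n\le N_n\le\mathrm{poly}(n)$, and its description can be printed in space $O(\log n)$.*
2. *For every $L\in\mathsf P$ there are a polynomial $p$ and a log-space reduction that maps an instance $x^*$ to an objective $c\ge0$ over $H_n$, where $n=p(|x^*|)$, such that*

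$$x^*\in L\ \Longrightarrow\ \mathrm{val}_{H_n}(c)=1,\qquad\qquad x^*\notin L\ \Longrightarrow\ \mathrm{val}_{H_n}(c)\le N_n^{-1/2+\varepsilon}.$$

The degree of the polynomial bounding $N_n$ and the constants in the space bounds depend on $\varepsilon$. Since Linear Programming is in P, the gap problem is P-complete.

In the proof, $n$ only needs to exceed the length of a circuit-value instance encoding the computation on $x^*$. Further padding therefore gives any desired polynomial gap in $|x^*|$. Padding to quasi-polynomial length recovers the parameters of [10, Theorem 3].

***High-level idea.*** Consider a circuit with $T$ wires. A feasible point claims to describe an accepting computation, together with a hash of each prefix of its wire values under each key. The objective is the probability that the claimed hash of the input is right. We show that if the hash of a prefix is right, then so are the two inputs of the next gate, except with probability much smaller than $1/T$. The hash of the next prefix is then right as well, and so on up to the output. Carrying a fingerprint through a computation in this way is an established idea, which appears in different forms in [4, 5, 11].

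The difficulty is that a feasible point supplies joint distributions on only $O(\log T)$ bits at a time. A natural hash for this setting repeatedly replaces short blocks by random evaluations of the corresponding polynomials, as in tree hashing [19] and the sum-check protocol [15]. But one unlucky round can erase a discrepancy. Making every round reliable requires a field of size at least $T$, and then the key is too long.

We use a small field and keep the old entries after each round, so that an unlucky round only delays the discrepancy. This fallback is inspired by multiplicity codes [12], in which derivatives can reveal a discrepancy that the value misses. Our hash detects the discrepancy provided that a small constant fraction of the rounds succeed. Its error is therefore close to the reciprocal of the number of keys, which is the source of the exponent $1/2$. A final product step makes the cost of the auxiliary variables negligible.

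### 2.1 Preliminaries

#### 2.1.1 A Fixed Family of Circuits

We use two standard facts. The circuit value problem is P-complete under log-space reductions [13], and every language in P has log-space uniform circuits of polynomial size [1, Chapter 6].

Let $L_0$ consist of the all-zero strings, together with the strings $e10^j$ in which $j\ge0$ and $e$ encodes a true instance of the circuit value problem. Let $\{C_n\}$ be a log-space uniform family of NAND circuits for $L_0$. Each $C_n$ accepts $0^n$. For every $L\in\mathsf P$ there are a polynomial $p\ge2$ and a log-space map $x^*\mapsto z\in\{0,1\}^{n}$, with $n=p(|x^*|)$, such that $x^*\in L$ if and only if $C_n(z)=1$.

Fix $n\ge2$ and number the wires of $C_n$ by $1,\dots,T$, where $n<T\le\mathrm{poly}(n)$. Wires $1,\dots,n$ are the inputs and wire $T$ is the output. Each wire $t>n$ is the NAND of two earlier wires, not necessarily distinct, which we call the *inputs of gate $t$*.

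#### 2.1.2 Parameters

Fix an integer constant $a\ge8$. Constants in asymptotic notation may depend on $a$. Let $m$ be the least integer with $m!\ge T$, and set

$$k=am,\qquad B=3k,\qquad q=\text{the least prime that is at least }B^a,\qquad Q=q^k.$$

Let $\mathbb F$ be the field with $q$ elements. Since $m!\le mT\le T^2$, we have $T\le m^m\le(m!)^2\le T^4$. Also $B^a\le q\le2B^a$. Hence

$$k\log q=O(\log T)\qquad\text{and}\qquad Q\ge m^{a^2m}\ge T^{a^2}.\tag{1}$$

A *form* is a linear form over $\mathbb F$ in variables $y_1,\dots,y_T$. For a form $f$, its *truncation* $f^{(t)}$ is obtained by setting the coefficients of $y_{t+1},\dots,y_T$ to zero. We truncate tuples of forms entry by entry.

A *block* is a tuple $G=(g_0,\dots,g_{B-1})$ of forms. Its *fold* at $\lambda\in\mathbb F$ is the form $\sum_{s=0}^{B-1}\lambda^sg_s$, where $\lambda^0=1$. Folding commutes with truncation.

### 2.2 The Hash Function

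A *key* is a vector $\sigma\in\mathbb F^k$. Given a key, we build lists of forms $\Lambda_0,\dots,\Lambda_{m+1}$ in $k$ rounds. The length of $\Lambda_j$ after round $r$ will be $\ell_j(r)$, where

$$\ell_0(r)=T,\qquad \ell_j(r)=\Big\lfloor T\binom rjB^{-j}\Big\rfloor+2r\quad(1\le j\le m),\qquad \ell_{m+1}(r)=r.$$

**Lemma 1.** *For $1\le r\le k$ and $1\le j\le m+1$,*

$$B\cdot\big(\ell_j(r)-\ell_j(r-1)\big)\ \ge\ \ell_{j-1}(r-1).$$

PROOF. Suppose that $j\le m$, and let $u=T\binom{r-1}{j-1}B^{-j}$. By Pascal's identity, $\ell_j(r)-\ell_j(r-1)\ge(u-1)+2$. Since $B\ge2k$,

$$B(u+1)\ \ge\ T\binom{r-1}{j-1}B^{-(j-1)}+2k\ \ge\ \ell_{j-1}(r-1).$$

For $j=m+1$ the left side of the claim is $B$, while

$$\ell_m(r-1)\le \frac{T}{m!}\Big(\frac kB\Big)^m+2k\le1+2k\le B.\qquad\square$$

Initially $\Lambda_0=(y_1,\dots,y_T)$ and the other lists are empty. In round $r$ we do the following for each $j\in\{1,\dots,m+1\}$:

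1. Copy $\Lambda_{j-1}$ *as it stood at the end of round $r-1$*, and pad the copy with zero forms to length $B(\ell_j(r)-\ell_j(r-1))$. This is possible by Lemma 1.
2. Cut the copy into consecutive blocks of length $B$.
3. Append the folds of these blocks at $\sigma_r$, in order, to $\Lambda_j$.

Entries are never removed or changed, and the lists after round $r$ depend only on $\sigma_1,\dots,\sigma_r$. The *hash* $h_\sigma$ is the final list $\Lambda_{m+1}$. It has $k$ forms, so it defines a linear map $\mathbb F^T\to\mathbb F^k$.

***Trails.*** A wire $i$, a key $\sigma$ and a *pattern* $\pi\in\{0,1\}^k$ determine a *trail*, which consists of blocks $G_1,\dots,G_k$ and forms $f_1,\dots,f_k$. A pointer starts at the entry $y_i$ of $\Lambda_0$. In round $r$ there are two cases.

- The pointer is in $\Lambda_j$ with $j\le m$. Let $G_r$ be the block of round $r$ that contains the pointer's position, and let $f_r$ be its fold, which is appended to $\Lambda_{j+1}$. The pointer moves to this new entry if $\pi_r=1$, and stays in place if $\pi_r=0$.
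- The pointer is at an entry $g$ of $\Lambda_{m+1}$. Let $G_r=(g,0,\dots,0)$ and $f_r=g$. The pointer stays in place.

The definition gives three properties.

- **(T1)** The block $G_r$ depends only on $i$, $\sigma_{<r}$ and $\pi_{<r}$, and $f_r$ is its fold at $\sigma_r$.
- **(T2)** The block $G_r$ contains $f_s$, where $s$ is the last index below $r$ with $\pi_s=1$. If there is no such index, then $G_r$ contains $y_i$.
- **(T3)** If $\pi$ has more than $m$ ones, and $s$ is the last index with $\pi_s=1$, then $f_s$ is an entry of $h_\sigma$.

**Lemma 2.** *Given $\sigma$, any coefficient of any list entry can be computed in space $O(\log T)$. Given also $i$ and $\pi$, the same holds for the forms of the trail, including those in its blocks.*

PROOF. By (1), keys and patterns have $O(\log T)$ bits. So do the numbers $\ell_j(r)$ and all the intermediate values in their defining formula. From the position of an entry of $\Lambda_j$, with $j\ge1$, these numbers determine the round $r$ in which it was created. They also determine which positions of $\Lambda_{j-1}$ form its block, and which members of the block are padding.

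To find the coefficient of $y_{i'}$ in this entry, enumerate all sequences in $\{0,\dots,B-1\}^j$. A sequence takes $O(m\log B)=O(\log T)$ bits and specifies a descent from the entry to $\Lambda_0$, with one choice of block member at each level. Follow the descent, keeping only the current position and the product of the factors $\sigma_r^s$ met so far. Add up these products over the descents that avoid padding and end at $y_{i'}$.

The pointer of a trail can be followed round by round using the same arithmetic on positions. $\square$

### 2.3 The Basic Polytope

Consider a gate $t\in\{n+1,\dots,T\}$, an input $i$ of that gate, a key $\sigma$, a pattern $\pi$ and a round $r\in[k]$. The *view* $V(t,i,\sigma,\pi,r)$ is the set of the following forms:

1. the variable $y_t$ and the variables of the two inputs of gate $t$;
2. the entries of $h_\sigma^{(t-1)}$ and of $h_\sigma^{(t)}$;
3. the forms $f_1^{(t-1)},\dots,f_k^{(t-1)}$ and the entries of $G_r^{(t-1)}$, taken from the trail of $(i,\sigma,\pi)$.

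A view contains all $k$ folds of a trail but only one of its blocks, so it has at most $3+3k+B=6k+3$ forms. There are at most $2TQ\,2^kk$ views. We regard views with different indices as distinct, even when they coincide as sets.

An assignment $\alpha:V\to\mathbb F$ to a view of gate $t$ is *admissible* if it satisfies two conditions.

- **(A1)** It respects every linear relation in $V$. That is, $\sum_{f\in V}\lambda_ff=0$ implies $\sum_{f\in V}\lambda_f\alpha(f)=0$.
- **(A2)** It gives the two inputs of gate $t$ values in $\{0,1\}$, and $\alpha(y_t)$ is their NAND. If $t=T$, then also $\alpha(y_T)=1$.

The polytope $P_n$ has a non-negative variable $\mu_{V,\alpha}$ for each view $V$ and each admissible assignment $\alpha$ to it. It also has $Q^2$ non-negative *objective variables* $x_{\sigma,\tau}$, for $\sigma,\tau\in\mathbb F^k$. Let $V_\sigma$ be the lexicographically first view of gate $n+1$ with key $\sigma$. This view contains $h^{(n)}_\sigma$. The equations of $P_n$ are

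$$\sum_\alpha\mu_{V,\alpha}=1\qquad\text{for every view }V,\tag{2}$$

$$\sum_{\alpha\text{ extends }\beta}\mu_{V,\alpha}=\sum_{\alpha'\text{ extends }\beta}\mu_{V',\alpha'}\qquad\text{for all distinct }V,V'\text{ and all }\beta:V\cap V'\to\mathbb F,\tag{3}$$

$$x_{\sigma,\tau}=\sum_{\alpha:\ \alpha(h_\sigma^{(n)})=\tau}\mu_{V_\sigma,\alpha}\qquad\text{for all }\sigma,\tau.\tag{4}$$

All coefficients are in $\{0,1,-1\}$, and all variables lie in $[0,1]$.

By (1), the index of a view and an assignment to it each take $O(\log T)$ bits. By Lemma 2, we can test in logarithmic space whether two forms are equal, or whether a given combination of the forms in a view is zero. Condition (A1) is checked by enumerating the at most $q^{6k+3}$ combinations. Hence $P_n$ has polynomial size and can be printed in space $O(\log n)$.

For $z\in\{0,1\}^n$, define the objective $c^z$, supported on the objective variables, by

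$$c^z\cdot x=\frac1Q\sum_{\sigma\in\mathbb F^k}x_{\sigma,\,h_\sigma(z,0,\dots,0)}.$$

By Lemma 2, it is computable from $z$ in logarithmic space.

**Proposition 3.** *If $C_n(z)=1$, then $\mathrm{val}_{P_n}(c^z)=1$. In particular, $P_n$ is non-empty. If $C_n(z)=0$, then $\mathrm{val}_{P_n}(c^z)\le Q^{-1+4/a}$.*

### 2.4 Proof of Proposition 3

Let $w\in\{0,1\}^T$ be the vector of wire values of $C_n$ on input $z$.

Suppose first that $C_n(z)=1$. In each view, put all the mass on the assignment $f\mapsto f(w)$. These assignments are admissible and agree on intersections, and the resulting point has value $1$. No point has larger value, since all variables are at most $1$. As $C_n$ accepts $0^n$, the polytope is non-empty.

Now suppose that $C_n(z)=0$, and fix any point of $P_n$. By (2), it gives a distribution on the admissible assignments to each view. Consider an event determined by the values of a set of forms that is contained in some view. By (3), the event has the same probability in every view containing that set. We use $\Pr$ only for events of this kind.

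Call a form $f$ *right* under $\alpha$ if $\alpha(f)=f(w)$, and *wrong* otherwise. For $n\le t\le T$, let $R_t(\sigma)$ be the event that all entries of $h_\sigma^{(t)}$ are right. Expectations below are over a uniformly random key. Set

$$\delta=2^k(B/q)^{k-m}.$$

**Lemma 4.** *For every gate $t$ and every input $i$ of gate $t$,*

$$\mathbb E_\sigma\Pr\big[\,y_i\text{ is wrong}\ \wedge\ R_{t-1}(\sigma)\,\big]\le\delta.$$

PROOF. Throughout this proof, the forms of the hash and of the trails are truncated at $t-1$, and we omit the superscript. Since $i<t$, truncation leaves $y_i$ unchanged, and (T1)–(T3) continue to hold.

For $0\le r\le k$, let $E_r(\sigma,\pi)$ be the following event, defined using the trail of $(i,\sigma,\pi)$:

> $y_i$ is wrong, and for every $s\le r$, the form $f_s$ is wrong if and only if $\pi_s=1$.

By (T1), this event and the forms it involves depend only on $\sigma_{\le r}$ and $\pi_{\le r}$.

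*Step 1: Splitting by pattern.* Fix $\sigma$, $r$ and $\pi_{<r}$. By (T1), the forms $f_1,\dots,f_r$ are now determined. They lie in a common view with $y_i$ and $h_\sigma$. In that view, $E_{r-1}$ is the disjoint union of the two events $E_r$ corresponding to $\pi_r=0$ and $\pi_r=1$. Intersecting with $R_{t-1}(\sigma)$ and applying this for $r=1,\dots,k$, we get

$$\Pr[\,y_i\text{ is wrong}\wedge R_{t-1}(\sigma)\,]=\sum_{\pi\in\{0,1\}^k}\Pr[E_k(\sigma,\pi)\wedge R_{t-1}(\sigma)].$$

Write $|\pi|$ for the number of ones in $\pi$. If $|\pi|>m$, then by (T3) the event $E_k(\sigma,\pi)$ implies that an entry of $h_\sigma$ is wrong, so the corresponding term is zero. Therefore

$$\Pr[\,y_i\text{ is wrong}\wedge R_{t-1}(\sigma)\,]\le\sum_{|\pi|\le m}\Pr[E_k(\sigma,\pi)].\tag{5}$$

The right side no longer mentions the hash. This allows us to reveal the key one coordinate at a time.

*Step 2: Bounding one pattern.* Fix $\pi$ and let $\eta_r=\mathbb E_\sigma\Pr[E_r(\sigma,\pi)]$. Clearly $\eta_0\le1$ and $\eta_r\le\eta_{r-1}$. We claim that

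$$\pi_r=0\quad\Longrightarrow\quad\eta_r\le(B/q)\,\eta_{r-1}.\tag{6}$$

Fix $\sigma_{<r}$. By (T1), this determines the block $G_r=(g_0,\dots,g_{B-1})$ and the set

$$S=\{y_i,f_1,\dots,f_{r-1},g_0,\dots,g_{B-1}\}.$$

For every completion of $\sigma_{<r}$ to a key $\sigma$, the view $V(t,i,\sigma,\pi,r)$ contains $S$. By (3), all these views induce the *same* distribution $\nu$ on assignments $\beta:S\to\mathbb F$. For each such $\beta$, define

$$\Delta_\beta(Z)=\sum_{s=0}^{B-1}\big(\beta(g_s)-g_s(w)\big)Z^s\ \in\mathbb F[Z].$$

The view $V(t,i,\sigma,\pi,r)$ also contains $f_r=\sum_s\sigma_r^sg_s$. By (A1), every admissible assignment $\alpha$ to this view that extends $\beta$ satisfies $\alpha(f_r)-f_r(w)=\Delta_\beta(\sigma_r)$. Since $\pi_r=0$,

$$\Pr[E_r(\sigma,\pi)]=\sum_{\beta\text{ satisfying }E_{r-1}}\nu(\beta)\cdot\mathbf 1[\Delta_\beta(\sigma_r)=0].$$

If $\beta$ satisfies $E_{r-1}$, then by (T2) some entry of $G_r$ is wrong. So $\Delta_\beta$ is a non-zero polynomial, and it has fewer than $B$ roots. Neither $\nu$ nor $\Delta_\beta$ depends on $\sigma_r$. Averaging over $\sigma_r$, and then over $\sigma_{<r}$, proves (6).

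A pattern with $|\pi|\le m$ has at least $k-m$ zeros, so it satisfies $\eta_k\le(B/q)^{k-m}$. There are at most $2^k$ patterns, and the lemma follows from (5). $\square$

We now follow the computation gate by gate. Let $\rho_t=\mathbb E_\sigma\Pr[R_t(\sigma)]$. By (4), the objective value of our point is $\rho_n$.

Consider an admissible assignment to a view of gate $t$ with key $\sigma$. Suppose that $R_{t-1}(\sigma)$ holds and that both inputs of the gate are right. By (A2), $y_t$ is right. Each entry of $h_\sigma^{(t)}$ is the corresponding entry of $h_\sigma^{(t-1)}$ plus a multiple of $y_t$, so by (A1) the event $R_t(\sigma)$ holds. A union bound in this view, followed by Lemma 4, gives

$$\rho_{t-1}\le\rho_t+2\delta.$$

At the output gate, (A2) forces $\alpha(y_T)=1$, whereas $w_T=0$. So under every admissible assignment one of the inputs of gate $T$ is wrong, and Lemma 4 gives $\rho_{T-1}\le2\delta$. Altogether, $\rho_n\le2T\delta$.

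Finally, $2\le B\le q^{1/a}$ and $k-m=(1-1/a)k$, so

$$\delta\le Q^{1/a-(1-1/a)^2}\le Q^{-1+3/a}.$$

By (1), $2T\le T^a\le Q^{1/a}$. Hence $\rho_n\le Q^{-1+4/a}$. $\square$

### 2.5 Proof of Theorem 1

The gap in Proposition 3 is nearly the square root of the number of *objective* variables. The full size of $P_n$ is a much larger polynomial. We remove this difference by a product construction, in the style of sequential repetition and of the conditioning in [17]. The product pays for the auxiliary variables only once.

**Lemma 5.** *Let $P=\{(x,\mu)\ge0:A(x,\mu)=b\}$ be a non-empty polytope of size $M$ contained in a unit cube, with entries in $\{0,1,-1\}$, where $x\in\mathbb R^D$ and $D\ge2$. For every integer $\kappa\ge1$ there is a polytope $P^{[\kappa]}$ of the same kind, of size between $D^\kappa$ and $4MD^\kappa$, with $D^\kappa$ designated variables, such that for every $c\in\mathbb R^D_{\ge0}$,*

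$$\mathrm{val}_{P^{[\kappa]}}(c^{\otimes\kappa})=\mathrm{val}_P(c)^\kappa.$$

*Here $c$ acts on $x$, and $c^{\otimes\kappa}$ acts on the designated variables. For constant $\kappa$, the description of $P^{[\kappa]}$ is computable from that of $P$ in logarithmic space.*

PROOF. Take a non-negative variable $X_u$ for each string $u$ over $[D]$ of length at most $\kappa$. Take also a non-negative vector of variables $\mu_u$ for each $u$ of length less than $\kappa$. The equations are $X_\emptyset=1$ and

$$A\big((X_{u1},\dots,X_{uD}),\mu_u\big)=X_u\,b\qquad\text{for }|u|<\kappa.\tag{7}$$

The designated variables are the $X_u$ with $|u|=\kappa$. There are at most $2D^{\kappa-1}$ systems (7), and each adds at most $2M$ to the size. The size is thus at most $4MD^{\kappa-1}+3\le4MD^\kappa$. The description is printed by looping over $u$.

At a feasible point, the vector $((X_{uj})_j,\mu_u)$ belongs to $X_u\cdot P$. If $X_u>0$, this follows by dividing (7) by $X_u$. If $X_u=0$, the vector lies in the recession cone of $P$, which is $\{0\}$ because $P$ is non-empty and bounded. By induction on $|u|$, all variables lie in $[0,1]$. Moreover,

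$$\sum_{j\in[D]}c_jX_{uj}\le\mathrm{val}_P(c)\cdot X_u.$$

Multiply this by the non-negative number $\prod_sc_{u_s}$, and sum over all $u$ of a given length. Induction on the length gives $\mathrm{val}_{P^{[\kappa]}}(c^{\otimes\kappa})\le\mathrm{val}_P(c)^\kappa$.

Conversely, let $(x,\mu)\in P$ be optimal for $c$. Setting $X_u=\prod_sx_{u_s}$ and $\mu_u=X_u\mu$ gives a feasible point that attains the bound. $\square$

PROOF OF THEOREM 1. Take $a=\lceil4/\varepsilon\rceil$, and let $M_n$ be the size of $P_n$. Since $M_n\le\mathrm{poly}(T)$ and $Q\ge T\ge3$, there is a constant $K$, depending only on $a$, such that $4M_n\le Q^K$ for all $n$. Set

$$\kappa=\lceil K/\varepsilon\rceil,\qquad H_n=P_n^{[\kappa]}.$$

By Lemma 5 with $D=Q^2$,

$$n\le Q^{2\kappa}\le N_n\le Q^{2\kappa+K}\le\mathrm{poly}(n).$$

The remaining claims of Item 1 follow from Lemma 5 and Section 2.3.

Given $x^*$, the reduction computes $z$ as in Section 2.1.1 and outputs $c=(c^z)^{\otimes\kappa}$. This is a composition of a constant number of log-space maps. By Proposition 3 and Lemma 5, the value is $1$ if $x^*\in L$. Otherwise it is at most $Q^{-\kappa(1-4/a)}\le N_n^{-\theta}$, where

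$$\theta=\frac{\kappa(1-4/a)}{2\kappa+K}\ \ge\ \frac{1-\varepsilon}{2+\varepsilon}\ \ge\ \frac12-\varepsilon.\qquad\square$$

## 3. AN ELLIPSOID-BASED ALGORITHM

We model the output of the preprocessing phase as a read-only advice string that depends only on the polytope.

**THEOREM 2.** *For every non-empty rational polytope $H\subseteq\mathbb R^d_{\ge0}$ there is an advice string, of length polynomial in the description of $H$, with the following property. Given the advice and a rational vector $c\ge0$, a single algorithm, independent of $H$, computes an $O(\sqrt d)$-approximation of $\mathrm{val}_H(c)$. Its space is logarithmic in the combined length of $c$ and the advice.*

***High-level idea.*** The value is within a factor $\sqrt d$ of a weighted Euclidean norm of $c$ (cf. [6, 9]). The advice lists the weights.

### 3.1 Proof of Theorem 2

PROOF. The advice marks the coordinates that vanish on all of $H$, and we discard them. If none remain, the value is zero. Otherwise, let $U$ be the convex hull of $\{(x_1^2,\dots,x_d^2):x\in H\}$. This set is compact and contains a strictly positive point.

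Choose $u\in U$ maximizing $\sum_i\log u_i$. The derivative of this function at $u$, in the direction of any other point of $U$, is non-positive. Hence

$$\sum_i x_i^2/u_i\le d\qquad\text{for all }x\in H.\tag{8}$$

Let $W=\sum_iu_ic_i^2$. By (8) and Cauchy–Schwarz, $c\cdot x\le\sqrt{dW}$ for all $x\in H$. Since $u\in U$ and $c,x\ge0$, we also have

$$W\le\max_{x\in H}\sum_ic_i^2x_i^2\le\mathrm{val}_H(c)^2.$$

Thus $\sqrt W\le\mathrm{val}_H(c)\le\sqrt{dW}$, and it suffices to estimate $W$ from below within a constant factor.

Let $\xi_i=\max_{x\in H}x_i$, which is a positive rational of polynomial bit length. By (8) and the definition of $U$, we have $\xi_i^2/d\le u_i\le\xi_i^2$. So the integers $\lfloor\log_2u_i\rfloor$ are polynomially bounded in absolute value. The advice lists them in signed unary notation.

If $c$ vanishes on the remaining coordinates, the algorithm outputs zero. Otherwise, for each $i$ with $c_i>0$, the advice and the bit lengths of the numerator and denominator of $c_i$ give an integer $s_i$ with

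$$2^{s_i}\le u_ic_i^2\le32\cdot2^{s_i}.$$

The algorithm finds $s=\max_is_i$ and ignores the terms $2^{s_i}$ that are smaller than $2^s/d$. This loses at most a factor of $2$. After scaling by $2^{-s}$, the remaining terms can be added exactly using $O(\log d)$ bits. The algorithm outputs the square root of their unscaled sum, rounded down to a power of two. $\square$

### 3.2 The Threshold

**Corollary 6.** *Consider semi-positive Linear Programming over non-empty polytopes of size $N$ with entries in $\{0,1,-1\}$, with objectives of $\mathrm{poly}(N)$ bits and $\mathrm{poly}(N)$ bits of advice about the polytope.*

1. *An $O(\sqrt N)$-approximation can be computed in space $O(\log N)$.*
2. *Suppose that for some constant $0<\varepsilon<1/2$, an $N^{1/2-\varepsilon}$-approximation can be computed in space $N^{o(1)}$. Then every language in $\mathsf P$ can be decided on inputs of length $n$ in space $n^{o(1)}$ with polynomial advice. The same implication holds with logarithmic space, or with polylogarithmic space, on both sides.*

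PROOF. Item 1 follows from Theorem 2, since $d\le N$.

For Item 2, apply Theorem 1 with $\varepsilon/2$. The approximation is at least $N^{-1/2+\varepsilon}$ on instances in the language and at most $N^{-1/2+\varepsilon/2}$ on the others. The polytope depends only on the length of the instance, so its advice string, together with a rational threshold between these two numbers, is valid advice for the language. Since $N$ is polynomial in the length of the instance, composing the algorithm with the log-space reduction gives the stated space bounds. $\square$
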